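# Global Regularity at the Critical Order for Space–Time Fractional Systems of Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space–time fractional conservation laws combine a Caputo derivative of order $\alpha$, a nonlinear flux, and the dissipation $(-\Delta)^s$. Spectral surrogates for them rely on smooth solutions, which for large data is in doubt once $s\le1/2$. We prove large-data regularity at the critical order $s=1/2$ for nonlinear hyperbolic *systems* in one dimension, for every $0<\alpha\le1$ and every positive diffusivity. Lagrangian gas dynamics and hardening elastodynamics have global smooth solutions, with no shocks and no vacuum. For any system with a strictly convex entropy and a complete set of convex Riemann invariants, a solution stays smooth while it stays in a compact set of states. To our knowledge these results are new even for $\alpha=1$, where they extend the critical theory of scalar equations to systems. The order $1/2$ is sharp for this class. Below it, memory provides a second mechanism. For $\alpha<1$ the space–time fractional Burgers equation is globally smooth in every dimension if its data do not vanish. We deduce spectral tail bounds that require no smallness and do not depend on derivatives of the data.

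## 1 Introduction

Power-law memory and long jumps enter continuum models through the Caputo derivative $D_t^\alpha$ and the powers of $\Lambda=(-\Delta)^{1/2}$. Together with nonlinear transport they lead to

$$
D_t^\alpha U+\partial_{x_1}F(U)+\nu\Lambda^{2s}U=0,\qquad U(\cdot,0)=U_0,\qquad x\in\mathbb T^d,
\tag{1}
$$

with $U\in\mathbb R^m$, $0<\alpha\le1$ and $\nu>0$. The flux $F(u)=u^2/2$ gives the space–time fractional Burgers equation. Vector fluxes describe gases and elastic bars.

Pang's Fractional Fourier Neural Operator (FrFNO) [1] approximates such equations by a Mittag–Leffler base field plus a learned residual. Its error floor is governed by a spectral tail. The nonlinear analysis in [1] assumes $s>1/2$, smooth solutions and weak nonlinearity, although the experiments reach $s=0.35$. Shock-dominated compressible flow is left for future work. Behind these restrictions is a question about the equation itself. At which orders can large solutions of (1) form shocks?

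For scalar equations with $\alpha=1$ the answer is known. Shocks can form when $s<1/2$ [2–4]. At $s=1/2$ transport and dissipation have the same order, and global regularity follows from the methods of Kiselev, Nazarov and Volberg [5, 3], Caffarelli and Vasseur [6], Silvestre [7], and Constantin and Vicol [8]. These are the closest earlier results. All of them control a scalar unknown from above and from below. In a system, the chain rule for a Riemann invariant leaves a quadratic remainder of the same order as the dissipation, and only one of the two bounds survives. The large-data theory for compressible fluids in [9] uses a different dissipation of subcritical order.

For $\alpha<1$, Gripenberg, Londen and Clément proved smoothing results for one-dimensional inviscid scalar laws with increasing flux [10, 11]. Ignat [12] obtained time-regularity and flux bounds for one-dimensional convection–diffusion. Coclite, Dipierro, Maddalena and Valdinoci [13] showed inviscid blow-up for the unbounded datum $u_0=-x$.

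This paper makes three contributions.

1. **Critical systems.** We prove global regularity at $s=1/2$ for gas dynamics and elastodynamics, and exclude shocks for a general class of systems (Theorem 4.4). One consequence is that arbitrarily weak square-root damping keeps the hardening quasilinear wave equation smooth (Corollary 4.5).
2. **Below the critical order.** We show that the threshold $1/2$ is sharp for every $\alpha$, and that memory removes it for nonvanishing Burgers data (Theorem 4.6).
3. **Spectral tails.** We bound the tails that set the FrFNO floor for large data, and identify a regime where the diffusive base field enlarges the tail (Corollary 4.7).

## 2 Problem formulation and kernels

### 2.1 The space–time fractional system

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $F$ be smooth on an open convex set $\mathcal U\subset\mathbb R^m$. Write $I^\alpha$ for the Riemann–Liouville integral. A *classical solution* on $[0,T]$ takes values in $\mathcal U$, is Hölder continuous on $\mathbb T^d\times[0,T]$ together with all its spatial derivatives, and satisfies

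$$U=U_0-I^\alpha\big(\partial_{x_1}F(U)+\nu\Lambda^{2s}U\big).$$

We always extend $U$ by $U_0$ to negative times. Then $D_t^1=\partial_t$, and for $\alpha<1$,

$$
D_t^\alpha f(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{f(t)-f(t-\tau)}{\tau^{1+\alpha}}\,d\tau .
$$

At each $x$, the function $U-U_0$ is a multiple of $t_+^\alpha$ plus a Hölder function of order greater than $\alpha$ [19, §3.1]. The integral therefore converges absolutely and boundedly for smooth functions of $U$, and agrees with the distributional derivative.

Rescaling time replaces $(F,\nu)$ by $(F/\nu,1)$. All proofs take $\nu=1$.

### 2.2 Three classes of systems

**(H1) Convex Riemann invariants.** There is a smooth entropy pair $(\eta,q)$, with $\nabla q=\nabla\eta\,DF$ and $D^2\eta>0$. There are smooth functions $w_1,\dots,w_m$ whose gradients are linearly independent left eigenvectors of $DF$. Each $w_j$ is convex, or has Hessian positive definite on $\ker\nabla w_j$ throughout $\mathcal U$.

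The other two classes have $U=(u,v)$ and $F(U)=(-v,-\sigma(u))$.

**(H2) Hardening elastodynamics.** Here $\mathcal U=\mathbb R^2$, $\sigma'>0$ and $u\sigma''(u)\ge0$. An example is $\sigma=u+u^3$.

**(H3) Lagrangian gas dynamics.** Here $\mathcal U=\{u>0\}$ and $\sigma=-p_0u^{-\gamma}$, with $p_0>0$ and $\gamma>1$. Vacuum corresponds to $u=\infty$.

### 2.3 The Poisson and stable kernels

In one dimension $e^{-\xi\Lambda}$ is convolution with $P_\xi(x)=\xi/(\pi(\xi^2+x^2))$. Let $k_\xi$ be the probability distribution on $[0,\infty)$ with Laplace transform $e^{-\xi z^\alpha}$. Define

$$\chi=P_1,\qquad \omega(t)=(1+|t|)^{-1-\alpha}.$$

Direct calculation gives $|\chi'|\le\chi$ and $|\Lambda\chi|\le\chi$.

For $\alpha=1$, $k_\xi$ is the point mass at $\xi$. For $\alpha<1$, we have $k_\xi(t)=\xi^{-1/\alpha}k_1(\xi^{-1/\alpha}t)$. The density $k_1$ is smooth on $\mathbb R$, positive on $(0,\infty)$, and satisfies $k_1+(1+|t|)|k_1'|\le C\omega$ [20]. Fix $\beta\in C_c^\infty(1,2)$ with $\beta\ge0$ and $\int\beta=1$. In both cases the following facts hold.

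- **(K1)** $\partial_\xi(k_\xi*f)=-k_\xi*D_t^\alpha f$.
- **(K2)** $\int_0^Lk_\xi(t)\,d\xi\ge c_L>0$ for $0<t<L$, and $\int_0^2k_\xi(t)\,d\xi\le Ct^{\alpha-1}(1+t)^{-2\alpha}$.
- **(K3)** The kernel $\int\beta(\xi)P_{\delta+\xi}(x-\lambda\xi)k_\xi(t)\,d\xi$ and its first derivatives are bounded by $C\chi(x)\omega(t)$, uniformly for $0\le\delta\le1$ and bounded $\lambda$.

## 3 The method of shrinking invariant regions

In this section $d=1$ and $s=1/2$.

### 3.1 Convex characteristic functions

Under (H1), fix a compact convex set $\mathcal K\subset\mathcal U$. Take $a_j=w_j$, or $a_j=e^{kw_j}$ with $k$ large, so that $a_j$ is convex on $\mathcal K$.

Under (H2) and (H3), respectively, put

$$
H(u)=\Big|\int_0^u\sqrt{\sigma'}\Big|,\qquad H(u)=\int_u^\infty\sqrt{\sigma'} .
$$

Both functions are convex. Set

$$a_1=H(u)+v,\qquad a_2=H(u)-v,\qquad \mathcal K=\{H(u)+|v|\le M_0\},$$

with $M_0$ so large that $\mathcal K$ contains the data. This set is invariant by Lemma A.2.

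In all three cases $\mathcal K$ is closed and convex, and $a_j$, $F$, $DF$ and $D^2F$ are bounded on it. It is compact except under (H3), where $u$ is unbounded above. At each state of $\mathcal K$, each $a_j$ has a subgradient which is a left eigenvector of $DF$. For (H2) and (H3) these are the bounded vectors $(\pm\sqrt{\sigma'},\pm1)$.

### 3.2 Scaling

The equation is invariant under translations and under $U\mapsto U^r=U(rx,r^{1/\alpha}t)$. Fix $\mathcal K$ and a number $B$. A *solution of age $R$* is a classical solution on $\mathbb R\times[-R,0]$, of any spatial period, with initial time $-R$, values in $\mathcal K$, and $|U_0|\le B$. The age of $U^r$ is $r^{-1/\alpha}R$. We write

$$
Q_r=[-r,r]\times[-r^{1/\alpha},0],\qquad
\|V\|_*^2=\int_{-\infty}^0\!\int_{\mathbb R}|V|^2\chi\,\omega\,dx\,dt .
$$

The numbers $\sup_{Q_r}a_j(U)$ are bounded and monotone in $r$. They are therefore almost constant over some long range of scales. We show that at such a scale the solution is close on average to a vertex of the region they define. An entropy estimate turns this into pointwise closeness.

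Invariant regions are due to Chueh, Conley and Smoller [14]. The use of one-sided bounds across scales is modeled on the elliptic arguments of Caffarelli [15] and Evans [16]. The last step follows the excess-decay scheme of partial regularity theory [17] and uses the pointwise convexity inequality of [18].

## 4 Regularity analysis

This section states the results. The proofs are in Appendix A.

### 4.1 Three structural propositions

The *critical regime* means $d=1$, $s=1/2$ and one of (H1)–(H3). The *memory regime* means $m=1$, $d\ge1$, $0<s<1/2$, $\alpha<1$ and $F'\ne0$ on $\mathcal U$.

**Proposition 4.1 (Continuation).** *In either regime, each $U_0\in C^\infty(\mathbb T^d;\mathcal U)$ has a unique maximal classical solution, defined on some $[0,T_*)$. Suppose that $T_*<\infty$ and that $U$ takes values in a closed subset of $\mathbb R^m$ contained in $\mathcal U$, compact in the memory regime. Then $DF(U)$ is not uniformly continuous on $\mathbb T^d\times[0,T_*)$.*

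The next two propositions concern the critical regime.

**Proposition 4.2 (Concentration at a vertex).** *Let $U_n$ be solutions whose ages tend to infinity, with*

$$
\sup_{Q_n}a_j(U_n)\le\sup_{Q_{1/n}}a_j(U_n)+C/n\qquad\text{for every }j.
\tag{2}
$$

*Along a subsequence, either $DF(U_n)$ converges uniformly on $Q_1$ to a constant matrix, or $\|U_n-U_*\|_*\to0$ for some constant $U_*\in\mathcal K$.*

**Proposition 4.3 (Small excess).** *For each $U_*\in\mathcal K$ there are $\varepsilon_0,C>0$ such that every solution of age $R$ with*

$$\varepsilon:=\big(\|U-U_*\|_*^2+R^{-\alpha}\big)^{1/2}\le\varepsilon_0$$

*satisfies $\sup_{Q_1}|U-U_*|\le C\varepsilon$.*

### 4.2 Global regularity at the critical order

**Theorem 4.4 (Critical systems).** *Let $d=1$, $s=1/2$, $0<\alpha\le1$, $\nu>0$ and $U_0\in C^\infty(\mathbb T;\mathcal U)$.*

*(a) Under (H2) or (H3), equation (1) has a unique classical solution for all time.*

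*(b) Under (H1), the classical solution continues as long as its values stay in a compact subset of $\mathcal U$.*

*(c) In both cases, at each time $T>0$ of existence,*

$$\|U(\cdot,T)\|_{H^1}\le C .\tag{3}$$

*The constant depends only on $T,\alpha,\nu,F$ and a compact subset of $\mathcal U$ containing the values of $U_0$ in case (a), or of $U$ in case (b).*

**Corollary 4.5 (Two further models).**

*(a) Consider (1) with $d=1$, $s=1/2$ and the isentropic Euler flux, $U=(\rho,\rho v)$ and $F=(\rho v,\rho v^2+\rho^\gamma)$ with $\gamma>1$. A classical solution continues as long as its density is bounded away from zero.*

*(b) Let $\Sigma$ be smooth, with $u\Sigma''(u)\ge0$, and let $\nu>0$ satisfy $\nu^2<\Sigma'(0)$. The wave equation with structural damping [21],*

$$y_{tt}+2\nu\Lambda y_t=\partial_x\Sigma(y_x),$$

*has a unique global smooth solution for all smooth periodic data.*

### 4.3 Below the critical order

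**Theorem 4.6 (Sharpness and the effect of memory).** *Let $0<s<1/2$, $d\ge1$, $m=1$ and $\nu>0$.*

*(a) Let $0<\alpha\le1$, $F=u^2/2$ and $u_0=-A\sin x_1$. For large $A$ there is no global classical solution.*

*(b) Let $\alpha<1$. If $u_0$ is smooth and $F'$ does not vanish on its range, there is a unique global classical solution. For $d=1$ it satisfies (3), with a constant that depends on $u_0$ only through its range.*

Scalar laws satisfy (H1), and their solutions stay in the range of the data. Part (a) thus shows that Theorem 4.4(b) fails for every $s<1/2$. Part (b) fails for $\alpha=1$, where a Galilean shift turns the data of part (a) into positive data.

### 4.4 Consequences for the spectral floor

Let $\operatorname{tail}_K(f)$ be the $L^2$ norm of the modes $|k|\ge K$ of $f$. The FrFNO residual is

$$r=U(T)-E_\alpha(-\nu T^\alpha\Lambda^{2s})U_0,$$

where $E_\alpha$ is the Mittag–Leffler function.

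**Corollary 4.7 (Large-data tails).**

*(a) In the setting of Theorem 4.4, $\operatorname{tail}_K(U(T))+\operatorname{tail}_K(r)\le C/K$, with $C$ depending on the same quantities as in (3).*

*(b) For the Burgers flux with $\alpha<1$, $s<1/2$ and $u_0=2+\cos Kx_1$,*

$$\operatorname{tail}_K(u(T))\le CK^{-1},\qquad \operatorname{tail}_K(r)\ge cK^{-2s}$$

*for all large $K$, with $c,C>0$ independent of $K$.*

*Proof.* Combine (3) with $0<E_\alpha(-z)\le C/(1+z)$ and, for $\alpha<1$, with $E_\alpha(-z)\sim1/(\Gamma(1-\alpha)z)$ as $z\to\infty$. In (b) the solution depends only on $x_1$. ∎

In the regime of (b), subtracting the diffusive base field multiplies the tail by at least $cK^{1-2s}$. The constant-factor comparison of [1] therefore has no extension to $s<1/2$ that is uniform over bounded data.

## 5 Concluding remarks

Critical dissipation prevents shocks in a broad class of nonlinear hyperbolic systems, however small the diffusivity. One-sided control of the Riemann invariants suffices, because conservation forces the solution toward a vertex of its invariant region. Below the critical order, memory prevents shocks in the scalar equation (1) when the characteristic speed does not vanish.

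The results have several limitations. The diffusivity is constant, the domain is periodic, and the systems are one-dimensional. Vacuum is excluded for the Lagrangian model only. The Eulerian model is a different equation once fractional operators are present, and vacuum formation remains open there. The constants come from a compactness argument and are not explicit. Corollary 4.7 concerns truncation error and does not bound training error.

## Appendix A. Complete proofs

### A.1 Linear theory and continuation

Let $X_p(T)$ consist of the functions $V\in L^p(\mathbb T^d\times(-\infty,T))$ that vanish for $t<0$ and have $D_t^\alpha V$, $\partial_{x_1}V$ and $\Lambda^{2s}V$ in $L^p$. Translation by $h$ changes such a function in $L^p$ by $O(|h|^\alpha)$ in time and by $O(|h|^{2s})$ in space. By the Besov embedding, $X_p(T)$ embeds in a Hölder space $C^\kappa$ for large $p$.

**Lemma A.1 (Maximal regularity).** *Let $\mathcal A$ be a compact set of real matrices with real spectrum in the critical regime, or of nonzero real numbers in the memory regime. Let $A:\mathbb T^d\times[0,T]\to\mathcal A$ be continuous and let $1<p<\infty$. Then*

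$$L=D_t^\alpha+A\partial_{x_1}+\Lambda^{2s}:X_p(T)\to L^p$$

*has a causal inverse. Its norm depends on $A$ only through $\mathcal A$ and a modulus of continuity.*

*Proof.* Conjugation by $e^{-bt}$, $b\ge1$, replaces $D_t^\alpha$ by $(\partial_t+b)^\alpha$. Use the norm

$$\|(\partial_t+b)^\alpha V\|_p+\|\partial_{x_1}V\|_p+\|\Lambda^{2s}V\|_p+b^\alpha\|V\|_p .$$

For constant $A$ the symbol is $z+ik_1A+|k|^{2s}$, where $z=(b+i\tau)^\alpha$ and $|\arg z|\le\alpha\pi/2$. Its inverse is bounded by $C(|z|+|k_1|+|k|^{2s})^{-1}$. In the critical regime this follows from homogeneity and compactness, since its eigenvalues vanish only at $z=k=0$. In the memory regime the real part controls $|z|+|k|^{2s}$, and the imaginary part then controls $|k_1|$. The Marcinkiewicz multiplier theorem [22] and transference give an inverse bounded uniformly in $b$ and $A$. It is causal because the inverse symbol is bounded and holomorphic for $\operatorname{Im}\tau<0$.

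For variable $A$, take a finite smooth partition $\sum\psi_i^2=1$ with bounded overlap, such that $|A-A_i|\le\delta$ on $\operatorname{supp}\psi_i$ for constants $A_i\in\mathcal A$. Let $L_i$ be the frozen operators, and put $\mathcal R=\sum\psi_iL_i^{-1}\psi_i$. Then

$$
L\mathcal R-I=\sum\big([L,\psi_i]+\psi_i(A-A_i)\partial_{x_1}\big)L_i^{-1}\psi_i,
$$

$$
\mathcal RL-I=\sum\psi_iL_i^{-1}\big([\psi_i,L]+(A-A_i)\partial_{x_1}\psi_i\big).
$$

The commutators are bounded on $L^p$ uniformly in $b$, because $\alpha\le1$ and $2s\le1$. Both errors thus have norm at most $C\delta+C_\delta b^{-\alpha}$. Choose $\delta$ small and then $b$ large. ∎

Fix $p$ large. Since $\|W(t)\|_\infty\le C\|W\|_{X_p(t)}$, Gronwall's inequality for $\|W\|^p_{X_p(t)}$ gives

$$
|LW|\le g|W|+\tilde g\quad\Longrightarrow\quad\|W\|_{X_p(T)}\le C(\|g\|_p)\,\|\tilde g\|_p .
\tag{A1}
$$

*Proof of Proposition 4.1.* Call a solution *strong* if $U-U_0\in X_p(T)$. Applying (A1) to a difference proves uniqueness.

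Spatial difference quotients of a strong solution, minus their initial values, satisfy (A1) with $g$ a translate of $C|\partial_{x_1}U|$. Hence $\nabla(U-U_0)\in X_p(T)$. In the equations for higher derivatives, each additional top-order term has a bounded coefficient. By induction strong solutions are classical.

Suppose a strong solution is given on $[0,T]$, where $T=0$ is allowed. Put $A=DF(U(x,\min(t,T)))$, and solve $L\tilde U=0$ on $[0,T+1]$ with datum $U_0$. Then $\tilde U=U$ on $[0,T]$. The function $\tilde U+W$ solves (1) if

$$W=L^{-1}\big[(A-DF(\tilde U+W))\,\partial_{x_1}(\tilde U+W)\big].$$

For $W\in X_p(T+\delta)$ vanishing up to time $T$, we have $\|W\|_\infty\le C\delta^\kappa\|W\|_{X_p}$. Also $A-DF(\tilde U)\to0$ uniformly on $[0,T+\delta]$ as $\delta\to0$. For small $\delta$ the right side is therefore a contraction on the unit ball of such $W$. This proves local existence and extension.

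Finally, suppose that $DF(U)$ is uniformly continuous up to $T_*<\infty$. Lemma A.1 with this coefficient gives $U-U_0\in X_p(T_*)$. Thus $U$ is a strong solution on $[0,T_*]$ with values in $\mathcal U$. It extends further, a contradiction. ∎

### A.2 Invariant regions

**Lemma A.2.** *Let $a$ be continuous and convex on a convex set containing the values of a classical solution. Suppose that at each state it has a subgradient which is a left eigenvector of $DF$. Then $a(U)\le\max a(U_0)$.*

*Proof.* Otherwise, for some $T$ and small $\varepsilon>0$, the maximum of $a(U)-\varepsilon t_+^\alpha$ over $t\le T$ is attained at a positive time. Let $\ell$ be the subgradient at that point. Then $\ell\cdot U-\varepsilon t_+^\alpha$ has a maximum at the same point. There

$$\partial_{x_1}(\ell\cdot U)=0,\qquad\Lambda^{2s}(\ell\cdot U)\ge0,\qquad D_t^\alpha(\ell\cdot U)\ge\varepsilon\Gamma(1+\alpha).$$

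Multiplying (1) by $\ell$ gives a contradiction. ∎

### A.3 Proof of Proposition 4.2

We pass to subsequences freely. Let $M_j=\lim\sup_{Q_n}a_j(U_n)$, meaning the limit of these suprema, and set

$$\varrho(U)=\sum_j(a_j(U)-M_j)_+ .$$

Then $\varrho(U_n)$ is bounded and tends to zero locally uniformly.

*Step 1. Concentration on a supporting plane.* Let $\varphi=(x^2+t^2)/(1+x^2+t^2)$. Choose $z_{j,n}=(x_{j,n},t_{j,n})$ maximizing $a_j(U_n)-n^{-1/2}\varphi$ over $Q_n$, and put $U_{j,n}=U_n(z_{j,n})$. By (2), $\varphi(z_{j,n})\le Cn^{-1/2}$. Hence $z_{j,n}\to0$ and $a_j(U_{j,n})\to M_j$.

Let $\ell_{j,n}$ be the subgradient at $U_{j,n}$ from Section 3.1. Define

$$
G_{j,n}=a_j(U_n)-a_j(U_{j,n})-\ell_{j,n}\cdot(U_n-U_{j,n})\ge0,
$$

$$
g=n^{-1/2}\big(\varphi-\varphi(z_{j,n})\big)-\ell_{j,n}\cdot(U_n-U_{j,n}).
$$

We have $g\ge G_{j,n}$ on $Q_n$, $g\ge G_{j,n}-C$ everywhere, and $g(z_{j,n})=0$. At $z_{j,n}$ it follows that $g_x=0$ and $D_t^\alpha g\le C/n$. Since $\ell_{j,n}$ is a left eigenvector there, the equation gives $D_t^\alpha g+\Lambda g=O(n^{-1/2})$ at that point. Therefore

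$$
\int_{\mathbb R}\frac{g(x,t_{j,n})}{|x-x_{j,n}|^2}\,dx\le Cn^{-1/2}.
$$

The negative part of the integrand contributes $O(1/n)$. So $g(\cdot,t_{j,n})\to0$ in $L^1(\chi)$. At time $t_{j,n}$ we conclude that

$$
\ell_{j,n}\cdot(U_n-U_{j,n})\to0,\qquad G_{j,n}\to0,\qquad a_j(U_n)\to M_j\qquad\text{in }L^1(\chi).
\tag{A2}
$$

*Step 2. Identification of the vertex.* We show that the first alternative holds, or that there are $U_*\in\mathcal K$ and a vector $\ell_*$ with

$$
|U-U_*|\le\ell_*\cdot(U_*-U)+C\varrho(U)\qquad(U\in\mathcal K),
\tag{A3}
$$

$$
b_n(t_{1,n})\to0,\qquad\text{where }b_n(t)=\int\ell_*\cdot(U_*-U_n(x,t))\,\chi\,dx .
\tag{A4}
$$

We use the fact that a bound on $D_t^\alpha f$ bounds the $\alpha$-Hölder seminorm of $f$, independently of the age.

*Case (H1).* For $\phi\in C_c^\infty(\mathbb R)$, the equation bounds $D_t^\alpha\int U_n\phi\,dx$. Hence the functions $U_n(\cdot,t_{j,n})$ have a weak-$*$ limit $\bar U$ that does not depend on $j$. Let $(U_j,\ell_j)=\lim(U_{j,n},\ell_{j,n})$. By (A2) and convexity, $\bar U$ takes values in the convex set

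$$\{U\in\mathcal K:\ a_j(U)\le M_j\ \text{ and }\ \ell_j\cdot(U-U_j)=0\ \text{ for all }j\}.$$

The subgradient inequality gives $a_j=M_j$ on this set. The gradients $\nabla a_j$ are independent, so the set contains no segment. It is therefore a single point $U_*$, and (A4) holds for any $\ell_*$.

Put $X_j=\nabla a_j(U_*)\cdot(U_*-U)$. By convexity $X_j\ge-\varrho(U)$. Thus

$$|U-U_*|\le C\sum|X_j|\le C\sum(X_j+2\varrho(U)),$$

which is (A3).

*Cases (H2) and (H3).* Put $M=(M_1+M_2)/2\ge0$ and $v_*=(M_1-M_2)/2$. Then

$$H(u)+|v-v_*|\le M+\varrho(U).\tag{A5}$$

If $M=0$, then $u_n$ tends uniformly on $Q_1$ to $0$ under (H2), and to $\infty$ under (H3). In both cases $\sigma'(u_n)$ converges uniformly to a constant. This is the first alternative.

Let $M>0$. We have $2(v_*-v)=(M_1-a_1)-(M_2-a_2)$. By (A2), $(v_*-v_n)_+\to0$ in $L^1(\chi)$ at time $t_{1,n}$, and $(v_n-v_*)_+\to0$ at time $t_{2,n}$. Since $v$ and $\sigma(u)$ are bounded on $\mathcal K$, the functions $\int v_n\chi\,dx$ are uniformly Hölder in time. Consequently $v_n\to v_*$ and $H(u_n)\to M$ in $L^1(\chi)$ at time $t_{1,n}$.

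The function $G_{1,n}$ is the gap between $H$ and its tangent line at $u_{1,n}$, the first component of $U_{1,n}$. Under (H2), the equation $H=M$ has one root on each side of zero. The limiting tangent line is negative on one of these two open half-lines. So (A2) selects a single root $u_*$, and $u_n(\cdot,t_{1,n})\to u_*$ in $L^1(\chi)$.

Under (H3) there is one root $u_*$, and $u_n(\cdot,t_{1,n})\to u_*$ in measure. If $u_{1,n}\to\infty$, the tangent lines tend to zero locally uniformly. Then $G_{1,n}\to M$ in measure, contrary to (A2). So $u_{1,n}$ is bounded, and $G_{1,n}\ge cu_n-C$. This gives uniform integrability, and again convergence in $L^1(\chi)$.

In both cases (A4) holds with $U_*=(u_*,v_*)$. Put $X=H'(u_*)(u_*-u)$. Convexity and (A5) give $X\ge|v-v_*|-\varrho(U)$. Since $H'(u_*)\ne0$, we obtain $|U-U_*|\le C(X+2\varrho(U))$, which is (A3).

*Step 3. Propagation into the past.* Let $N_n(t)=\int|U_n-U_*|\chi\,dx$. By (A3), $N_n\le b_n+r_n$, where $r_n\ge0$ is bounded and tends to zero locally uniformly. Testing the equation with $\chi$ gives

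$$D_t^\alpha b_n\ge-CN_n\ge-Cb_n-Cr_n .$$

This also holds before the initial time, where the left side vanishes. By (K1),

$$\partial_\xi\big(e^{-C\xi}k_\xi*b_n\big)\le C\,k_\xi*r_n .$$

With (A4) it follows that $(k_\xi*N_n)(t_{1,n})\to0$, uniformly for bounded $\xi$. Integrating in $\xi$ and using (K2), we find that $U_n\to U_*$ in $L^1_{\rm loc}(\mathbb R\times(-\infty,0))$.

Under (H1) and (H2) the $U_n$ are uniformly bounded, so $\|U_n-U_*\|_*\to0$.

*Step 4. The unbounded case (H3).* The first equation is $D_t^\alpha u+\Lambda u=v_x$. The Mittag–Leffler propagator is a contraction on $L^\infty$. Hence $u_n$ differs by at most $B$ from $\mathcal T\tilde v_n$, where $\tilde v_n$ is $v_n$ extended by zero outside its time interval and $\mathcal T=\partial_x(D_t^\alpha+\Lambda)^{-1}$.

The symbol of $\mathcal T$ is bounded, and its kernel is $\int_0^\infty P_\xi'(x)k_\xi(t)\,d\xi$. We check Hörmander's condition for the dilations of Section 3.2. For $\alpha=1$ the kernel is homogeneous of degree $-2$ and locally Lipschitz away from the origin. For $\alpha<1$, put $\Phi_\xi=\xi P_\xi'k_\xi$. For $h\in[-1,1]^2$, the bounds of Section 2.3 give

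$$\int_{z\notin[-2,2]^2}|\Phi_\xi(z-h)-\Phi_\xi(z)|\,dz\le C\min(\xi,\xi^{-1}),$$

and this is integrable against $d\xi/\xi$.

Thus $\mathcal T$ maps $L^\infty$ into the corresponding BMO space [23]. By the John–Nirenberg inequality, the $L^4$ oscillations of $u_n$ on unit cylinders are uniformly bounded. Their means grow at most logarithmically with distance, and one mean is bounded by Step 3. Therefore $\iint|U_n|^4\chi\omega\le C$. Together with local convergence this gives $\|U_n-U_*\|_*\to0$. ∎

### A.4 Proof of Proposition 4.3

Let $\mathcal K_0=\{c\in\mathcal K:|c-U_*|\le1\}$. We first prove a one-step improvement.

*Claim.* There are $\theta\in(0,1)$ and $\varepsilon_1,C>0$ with the following property. If $c\in\mathcal K_0$ and $\varepsilon^2=\|U-c\|_*^2+R^{-\alpha}\le\varepsilon_1^2$, then some $c'\in\mathcal K$ satisfies

$$
|c'-c|\le C\varepsilon,\qquad\|U^\theta-c'\|_*^2+\theta R^{-\alpha}\le\varepsilon^2/4 .
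\tag{A6}
$$

We may assume $R\ge2$. Write $V=U-c$ and

$$
n(t)^2=\int|V|^2\chi\,dx,\qquad
\mathcal E[V](x,t)=\int\frac{|V(x,t)-V(y,t)|^2}{|x-y|^2}\,dy,\qquad
\mathcal D(t)=\mathbf 1_{t>-R}\int\mathcal E[V]\chi\,dx .
$$

*Step 1. Entropy inequality.* Under (H2) and (H3) take $\eta=v^2/2+\int^u\sigma$ and $q=-v\sigma(u)$. In all cases let

$$\tilde\eta=\eta(U)-\eta(c)-\nabla\eta(c)\cdot V,\qquad\tilde q=q(U)-q(c)-\nabla\eta(c)\cdot(F(U)-F(c)).$$

Under (H1) and (H2), $\tilde\eta\asymp|V|^2$ and $|\tilde q|\le C|V|^2$. Uniform convexity gives

$$\nabla\tilde\eta\cdot D_t^\alpha U\ge D_t^\alpha\tilde\eta,\qquad
\nabla\tilde\eta\cdot\Lambda U\ge\Lambda\tilde\eta+c_0\mathcal E[V].$$

Multiply (1) by $\chi\nabla\tilde\eta$ and integrate. The function $E=\int\tilde\eta\chi\,dx\asymp n^2$ satisfies

$$D_t^\alpha E+c_0\mathcal D\le CE .\tag{A7}$$

For $t<-R$ this holds trivially.

Under (H3), write $V=(V_1,V_2)$ and add $\mu V_1^2/2$ to $\tilde\eta$, with $\mu>0$. Then $\tilde\eta\asymp|V|^2$ on all of $\mathcal K$. The dissipation is at least $(2\pi)^{-1}(\mu\mathcal E[V_1]+\mathcal E[V_2])$, and there is an extra term $\mu\int V_1\partial_xV_2\,\chi$. Since $\mathcal E[\chi^{1/2}]\le C\chi$, we have

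$$\|\chi^{1/2}f\|_{H^{1/2}}^2\le C\int(\mathcal E[f]+f^2)\chi .$$

The extra term is at most $C\mu\|\chi^{1/2}V_1\|_{H^{1/2}}\|\chi^{1/2}V_2\|_{H^{1/2}}$. For a small fixed $\mu$, Young's inequality absorbs it, and (A7) follows again.

By (K1) and (A7), $\partial_\xi(e^{C\xi}k_\xi*E)\ge c_0\,k_\xi*\mathcal D$. Integrate from zero, average against $\beta$, and use (K2) and (K3). For all $t\le0$ this yields

$$E(t)+\int_{t-1}^t\mathcal D\le C\int_0^\infty E(t-\tau)\,\omega(\tau)\,d\tau .$$

Use this for $t\in[-2,0]$, and also sum it over $t=0,-1,-2,\dots$ with weights $\omega(t)$. Since $\omega*\omega\le C\omega$,

$$\sup_{[-2,0]}n^2+\int\mathcal D\,\omega\,dt\le C\varepsilon^2 .\tag{A8}$$

Jensen's inequality and $P_\delta(y)\le\delta/y^2$ give $|V-P_\delta*V|^2\le\delta\,\mathcal E[V]$. Hence

$$\iint_{t>-R}|V-P_\delta*V|^2\chi\omega\le C\delta\varepsilon^2\qquad(0<\delta\le1).\tag{A9}$$

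*Step 2. Comparison with the frozen system.* The matrix $DF(c)$ is symmetrized by $D^2\eta(c)$. It has a real basis of left eigenvectors, uniformly well conditioned for $c\in\mathcal K_0$. Let $\ell$ be one of them, with eigenvalue $\lambda$. Then $f=\ell\cdot V$ solves

$$
(D_t^\alpha+\lambda\partial_x+\Lambda)f=J:=-\partial_xg+\mathbf 1_{t<-R}\,\ell\cdot(\partial_xF(U_0)+\Lambda U_0),
$$

where $g=\ell\cdot(F(U)-F(c)-DF(c)V)=O(|V|^2)$.

Let $S_\xi$ be convolution with $P_\xi(x-\lambda\xi)k_\xi(t)$. By (K1),

$$f=S_\xi f+\int_0^\xi S_{\xi'}J\,d\xi' .$$

Convolve with $P_\delta$ and average against $\beta$. By (K3), the first term and its first derivatives are $O(\varepsilon)$ on $Q_1$, uniformly in $\delta$. In the second term move the spatial derivatives onto the Poisson kernel. By (K2) and (A8), it is bounded on $Q_1$ by

$$
C_\delta\int_0^\infty\tau^{\alpha-1}(1+\tau)^{-2\alpha}\big(n(t-\tau)^2+\mathbf 1_{t-\tau<-R}\big)\,d\tau\le C_\delta\varepsilon^2 .
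$$

Combining the eigenvectors produces a function $Z$ with

$$
|Z|+|\nabla_{x,t}Z|\le C\varepsilon,\qquad|P_\delta*V-Z|\le C_\delta\varepsilon^2\qquad\text{on }Q_1 .
\tag{A10}
$$

*Step 3. Rescaling.* Let $c'$ be the nearest point of $\mathcal K$ to $c+Z(0)$. Then $|c'-c|\le C\varepsilon$, and

$$\|U^\theta-c'\|_*^2\le\iint|V-Z(0)|^2P_\theta\,\omega_\theta,\qquad\omega_\theta(t)=\theta^{-1/\alpha}\omega(\theta^{-1/\alpha}t).$$

Everywhere we have $P_\theta\le\chi/\theta$ and $\omega_\theta\le\theta^{-1/\alpha}\omega$. Moreover $P_\theta\le2\theta\chi$ for $|x|\ge1$, and $\omega_\theta\le4\theta\omega$ for $|t|\ge1$.

By (A9) and (A10), the integral over $Q_1$ is at most

$$C\theta\varepsilon^2+C\theta^{-1-1/\alpha}\delta\varepsilon^2+C_\delta\varepsilon^4 .$$

Outside $Q_1$, the term $|Z(0)|^2$ contributes at most $C\theta\varepsilon^2$. We split the integral of $|V|^2$ into three regions.

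- The region $|x|>1$ contributes at most $C\theta\varepsilon^2$. For $t>-1$ this uses the supremum bound in (A8).
- The region $t<-R$ contributes at most $C\theta R^{-\alpha}$, since $|V|\le C$ there.
- For $|x|\le1$ and $-R<t<-1$, write $V=(V-P_{\sqrt\theta}*V)+P_{\sqrt\theta}*V$. Apply (A9) to the first part, and $|P_{\sqrt\theta}*V|^2\le C\theta^{-1/2}n^2$ to the second. Each contributes at most $C\theta^{1/2}\varepsilon^2$.

Altogether,

$$\|U^\theta-c'\|_*^2+\theta R^{-\alpha}\le C\big(\theta^{1/2}+\theta^{-1-1/\alpha}\delta\big)\varepsilon^2+C_\delta\varepsilon^4 .$$

Choose $\theta$, then $\delta$, then $\varepsilon_1$. This proves (A6).

*Step 4. Iteration.* The age $R'$ of $U^\theta$ satisfies $(R')^{-\alpha}=\theta R^{-\alpha}$. Starting from $c_0=U_*$, iteration gives centers with $|c_{i+1}-c_i|\le C2^{-i}\varepsilon$ and $\|U^{\theta^i}-c_i\|_*\le2^{-i}\varepsilon$. The centers stay in $\mathcal K_0$ when $\varepsilon$ is small. By continuity of $U$ they converge to $U(0,0)$. Thus $|U(0,0)-U_*|\le C\varepsilon$.

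Moving the origin to another point of $Q_1$ increases $\varepsilon$ by at most a fixed factor. The same bound therefore holds throughout $Q_1$. ∎

### A.5 Proofs of Theorem 4.4 and Corollary 4.5

*Uniform continuity.* We claim that for each $\varepsilon>0$ there is $R_0$ such that every solution of age at least $R_0$ has $\operatorname{osc}_{Q_1}DF(U)\le\varepsilon$.

Otherwise take, for each $n$, a counterexample of age at least $n^{(2n+2)/\alpha}$. The function $r\mapsto\sum_j\sup_{Q_r}a_j(U)$ is nondecreasing and uniformly bounded. On one of the intervals $[n^{2i-1},n^{2i+1}]$, $1\le i\le n$, it increases by at most $C/n$. Rescaling by $r=n^{2i}$ gives solutions $U_n$ which satisfy (2), have ages tending to infinity, and obey $\operatorname{osc}_{Q_1}DF(U_n)>\varepsilon$.

The first alternative of Proposition 4.2 contradicts this directly. The second contradicts it through Proposition 4.3. The claim follows.

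By scaling, for every $t_0>0$, the matrix $DF(U)$ has a modulus of continuity on $\{t\ge t_0\}$ that depends only on $t_0$, $\mathcal K$, $B$ and the equation. Under (H2) and (H3), Lemma A.2 confines the solution to $\mathcal K$. Under (H1), take $\mathcal K$ to be the convex hull of the given compact set. Proposition 4.1 now proves (a) and (b).

*The bound (3).* The norms $\|U\|_{L^p(\mathbb T\times(0,T))}$ are uniformly bounded. Under (H3) this follows from Lemma A.1 with $A=0$, since $u$ is a bounded function plus $\partial_xL^{-1}v$.

Let $A=DF(U(x,\max(t,T/4)))$. Take a smooth $\zeta(t)$ equal to zero for $t\le T/4$ and to one for $t\ge T/2$. Then $L(\zeta U)=[D_t^\alpha,\zeta]U$ is uniformly bounded in $L^p$. By Lemma A.1, $U$ is uniformly bounded in some $C^\kappa$ on $t\ge T/2$.

Now take $\zeta$ equal to zero for $t\le3T/4$ and to one near $T$. Put $W=\zeta U$ and $\delta_hW=W(t)-W(t-h)$, with $0<h<T/8$. Then

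$$L\,\delta_hW=\delta_h[D_t^\alpha,\zeta]U-(\delta_hA)\,\partial_xW(t-h).$$

The right side is $O(h^\kappa)$ in $L^p$ for every finite $p$. For $\alpha<1$, to see this for the commutator, split its integral at lag $T/8$. Short lags involve only times where $U$ is Hölder. For long lags the kernel has bounded variation.

Lemma A.1 gives $\|\delta_h\partial_xW\|_p\le Ch^\kappa$. Choose $p\ge2$ with $\kappa p>1$. The Besov embedding in time bounds $\sup_t\|\partial_xW(t)\|_{L^p(\mathbb T)}$, which proves (c). ∎

*Proof of Corollary 4.5.* For (a), the mechanical energy is an entropy with positive Hessian on $\{\rho>0\}$. The Riemann invariants are

$$w_\pm=\frac{2\sqrt\gamma}{\gamma-1}\,\rho^{(\gamma-1)/2}\pm v .$$

Their sublevel sets are $\{\pm\rho v\le M\rho-C_\gamma\rho^{(\gamma+1)/2}\}$, and the right side has negative second derivative. So (H1) holds. On each compact time interval, Lemma A.2 applies to $e^{kw_\pm}$ for large $k$. It bounds $\rho$ and $|v|$ by constants depending only on the data. Now apply Theorem 4.4(b).

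For (b) we use a substitution analogous to the viscosity–capillarity transformation associated with [24]. Put $u=y_x$ and $v=y_t+\nu\Lambda y$. Since $\Lambda^2=-\partial_x^2$, the pair $(u,v)$ solves (1) with $\alpha=1$, $s=1/2$ and $\sigma(u)=\Sigma(u)-\nu^2u$. This stress satisfies (H2). Conversely, given the global solution $(u,v)$, solve $y_t+\nu\Lambda y=v$ with the prescribed $y(\cdot,0)$. Then $y_x$ and $u$ solve the same linear problem. So they agree, and $y$ solves the wave equation. ∎

### A.6 Proof of Theorem 4.6

Lemma A.2 with $a=\pm u$ keeps any classical solution in the range of its data.

*Part (a).* We adapt the weighted-integral method of [4]. The difference $w=u-\tilde u$ of two classical solutions satisfies

$$D_t^\alpha w+u\,\partial_{x_1}w+\Lambda^{2s}w=-w\,\partial_{x_1}\tilde u .$$

At a positive maximum of $e^{-bt}w$ the left side is at least $b^\alpha w$. Taking $b$ large proves uniqueness. The solution is therefore odd and depends only on $x=x_1$.

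Let $\phi$ be the periodic extension of $\operatorname{sgn}(x)(1-|x|)_+$. It has bounded variation and $2s<1$, so $\Lambda^{2s}\phi\in L^1$. Put

$$Y(t)=-\frac12\int_{\mathbb T}u\phi\,dx=-\int_0^1u\,(1-x)\,dx .$$

Using $u(0,t)=0$ and the Cauchy–Schwarz inequality,

$$D_t^\alpha Y=\frac12\int_0^1u^2\,dx+\frac12\int_{\mathbb T}u\,\Lambda^{2s}\phi\,dx\ge\frac32Y^2-CA .$$

We have $Y(0)=A(1-\sin1)$. For large $A$ the right side is at least $1$ whenever $Y\ge Y(0)/2$. By continuity, $Y(t)\ge Y(0)+t^\alpha/\Gamma(1+\alpha)$ throughout the lifespan. Since $Y\le A/2$, the lifespan is finite.

*Part (b).* Fix a finite $T\le T_*$. We use the following comparison principle. Suppose that $w\le\Theta(t)$ for $t\le0$ and

$$D_t^\alpha w+a(x,t)\,\partial_{x_1}w+\Lambda^{2s}w\le D_t^\alpha\Theta\qquad\text{for }t>0 .$$

Then $w\le\Theta$. Indeed, $D_t^\alpha(w-\Theta)$ is strictly positive at a positive maximum of $w-\Theta$.

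Let $\bar u$ be the mean of $u$ in $x_1$, so that $D_t^\alpha\bar u+\Lambda^{2s}\bar u=0$. Let $\psi_0$ be the mean-zero $x_1$-primitive of $u_0-\bar u_0$. Define $\psi$ by the Mittag–Leffler Duhamel formula for

$$D_t^\alpha\psi+\Lambda^{2s}\psi=-F(u),\qquad\psi(\cdot,0)=\psi_0 .\tag{A11}$$

Linear uniqueness gives $u=\bar u+\partial_{x_1}\psi$. Any increment of $F(u)$ can therefore be written $a\,(\delta\bar u+\partial_{x_1}\delta\psi)$, with $a$ bounded. Comparison, applied first to $\bar u$ and then to $\psi$, gives

$$|\bar u-\bar u_0|+|\psi-\psi_0|\le Ct^\alpha,\qquad|\nabla\bar u|+|\nabla\psi|\le C\qquad(0\le t<T).$$

For time increments put $\Theta_\lambda(t)=(t+h)_+^\lambda-t_+^\lambda$. On $t>0$ we have $D_t^\alpha\Theta_\alpha=0$ and $D_t^\alpha\Theta_{2\alpha}=c\,\Theta_\alpha$ with $c>0$. On $t\le0$, the increments of $\bar u$ and $\psi$ are at most $C\Theta_\alpha$ by the preceding bound. Comparison now yields

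$$|\bar u(t+h)-\bar u(t)|\le C\Theta_\alpha,\qquad|\psi(t+h)-\psi(t)|\le C(\Theta_\alpha+\Theta_{2\alpha}).$$

Thus $\psi$ is bounded and uniformly continuous on $\mathbb T^d\times(-\infty,T)$. It is Lipschitz in $x$, and Lipschitz in $t$ away from $t=0$.

Fix $t_0>0$. On $t\ge t_0$, cutting off the singular integrals in (A11) at a small distance $\delta$ changes them by $O(\delta^{1-\alpha}+\delta^{1-2s})$. The truncated integrals are uniformly continuous. Since $\alpha<1$ and $2s<1$, it follows that $F(u)$ is uniformly continuous on $t_0\le t<T$. As $F'\ne0$ on the range of $u_0$, so are $u$ and $F'(u)$. Proposition 4.1 gives $T_*=\infty$.

For $d=1$, $\bar u$ is constant and $\|\psi_0'\|_\infty+\|\Lambda^{2s}\psi_0\|_\infty\le C\|u_0\|_\infty$. The modulus of continuity then depends on $u_0$ only through its range. The proof of (3) in Section A.5 applies unchanged. ∎
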